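# Sharp bounds on the lead of the Galerkin values over the Ritz values in the Lanczos algorithm

Claude

*Autonomous unpublished manuscript*

SUMMARY

The Galerkin values of a symmetric positive definite matrix, studied by Bouyouli, Meurant, Smoch and Sadok, approximate its smallest eigenvalues better than the Ritz values from the same Krylov subspace. We determine how many Lanczos steps this advantage can be worth in exact arithmetic. Over all matrices with condition number at most $\kappa>1$, the largest number of extra steps that the Ritz values need to catch up is exactly $\lceil \pi/(4\arcsin\kappa^{-1/2})-1/2\rceil\approx\frac{\pi}{4}\sqrt\kappa$. For fewer extra steps, we find the exact worst-case ratio of the two errors in the smallest eigenvalue. The largest lead that can be kept for arbitrarily many consecutive steps is exactly $\lfloor(\sqrt\kappa+1)/2\rfloor$. The same results hold for the lead of the Ritz values over the harmonic Ritz values.

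KEY WORDS: Lanczos algorithm, conjugate gradient algorithm, Ritz values, Galerkin values, harmonic Ritz values, interlacing.

## 1. Introduction

The Lanczos algorithm [7] underlies the conjugate gradient (CG) method for a linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$

with $A$ symmetric positive definite (SPD). From the initial residual $r_0$ it builds an orthonormal basis $V_k$ of the Krylov subspace $\mathcal K_k=\mathrm{span}\{r_0,\dots,A^{k-1}r_0\}$ and the tridiagonal matrix $T_k=V_k^TAV_k$.

Bouyouli, Meurant, Smoch and Sadok [2] expressed the CG error through a second matrix,

$$\widehat T_k=(V_k^TA^{-1}V_k)^{-1}=T_k-\tau_ke_ke_k^T,\qquad \tau_k\ge0. \tag{1}$$

They called its eigenvalues $\widehat\theta_j^{(k)}$ the Galerkin values, and they asked whether $\tau_k$ can be approximated while CG is running. Let $\theta_j^{(k)}$ and $\lambda_j$ be the eigenvalues of $T_k$ (the Ritz values) and of $A$. Unlike [2], we number all eigenvalues increasingly. Theorem 5 of [2] then gives

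$$\lambda_j\le\widehat\theta_j^{(k)}\le\theta_j^{(k)}\le\widehat\theta_{j+1}^{(k+1)},\qquad j=1,\dots,k. \tag{2}$$

At the upper end of the spectrum, (2) says that the Ritz values are ahead of the Galerkin values by at most one step. At the lower end the Galerkin values are ahead, but (2) does not say by how many steps. We determine the worst case, at a single step and over a long run of steps.

The Galerkin values are the dual harmonic Ritz values of Beattie [1], who proved the first two inequalities in (2) for any subspace and traced these values back to Collatz. Rank-one relations like (1) appear in [8]. Interlacing for harmonic Ritz values is treated in [9], and bounds for harmonic Ritz vectors in [11]. These works compare approximations from the same subspace or from neighbouring ones. The classical convergence estimates [10] bound each error separately and depend on spectral gaps. We know of no earlier bound on the lead in terms of the condition number alone.

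Section 2 defines the lead and gives a comparison lemma. In section 3 we find the largest possible lead. In section 4 we study for how many consecutive steps a lead can last.

Arithmetic is exact throughout. We write $e_j$ for the $j$-th column of an identity matrix, $\kappa(A)=\lambda_n/\lambda_1$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. A Jacobi matrix is a symmetric tridiagonal matrix with positive subdiagonal. Its eigenvalues are simple, and its eigenvectors have nonzero last components.

## 2. Ritz values and Galerkin values

Let the $k$ orthonormal columns of $V$ span a subspace $\mathcal V$. We denote by $\theta_j(\mathcal V)$ and $\widehat\theta_j(\mathcal V)$ the eigenvalues of $T=V^TAV$ and $\widehat T=(V^TA^{-1}V)^{-1}$. If $[V,V_\perp]$ is orthogonal, then $\widehat T$ is a Schur complement:

$$[V,V_\perp]^TA\,[V,V_\perp]=\begin{pmatrix}T&B^T\\ B&H\end{pmatrix},\qquad \widehat T=T-B^TH^{-1}B. \tag{3}$$

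Let $\nu$ be the step at which the Lanczos algorithm terminates, and put $T_k=T_\nu$ for $k>\nu$. For $1\le k\le\nu$, the *lead* of the Galerkin values at step $k$ is

$$L_k=\min\{d\ge0:\ \theta_j^{(k+d)}\le\widehat\theta_j^{(k)}\ \text{ for } j=1,\dots,k\}.$$

These inequalities then hold for every $d\ge L_k$, since $\theta_j^{(k)}$ does not increase with $k$. The matrix $\widehat T_k^{-1}$ is a leading submatrix of $T_\nu^{-1}$, so $L_k\le\nu-k$ by Cauchy interlacing. For $k<\nu$ we have $B\neq0$ in (3), and a comparison of traces gives $L_k\ge1$.

If $A$ is a Jacobi matrix and $r_0=e_1$, then $\nu=n$ and $T_k$ is the leading submatrix of $A$. Replacing $(A,r_0)$ by $(T_\nu,e_1)$ changes no $L_k$ and does not increase the condition number.

The harmonic Ritz values are the eigenvalues of the pencil $(V_k^TA^2V_k,\,V_k^TAV_k)$. They are the Ritz values for the starting vector $A^{1/2}r_0$, and the Galerkin values for that vector are the Ritz values for $r_0$. Hence our bounds and their optimality carry over to the lead of the Ritz values over the harmonic Ritz values.

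The following lemma is used in both of the next sections.

**Lemma 1.** *Let $0<a<\lambda_1$ and $C>0$. Suppose that the columns of $X\in\mathbb R^{n\times k}$ lie in a subspace $\mathcal W$, and that*

$$V^TX=I,\qquad X^T(A-aI)X\preceq C(\widehat T-aI).$$

*Then $\theta_j(\mathcal W)-a\le C(\widehat\theta_j(\mathcal V)-a)$ for $j=1,\dots,k$.*

*Proof.* Since $V^TX=I$, we have $\|Xy\|\ge\|y\|$, and $X$ is injective. For $y$ in the span of the first $j$ eigenvectors of $\widehat T$,

$$(Xy)^T(A-aI)Xy\le C(\widehat\theta_j(\mathcal V)-a)\|y\|^2\le C(\widehat\theta_j(\mathcal V)-a)\|Xy\|^2 .$$

The Courant–Fischer theorem on $\mathcal W$ gives the result. ■

## 3. The largest possible lead

For $\kappa\ge1$ and an integer $d\ge0$, put

$$\varphi=\arcsin\frac1{\sqrt\kappa},\qquad C_d(\kappa)=\frac1{\sin^2\big(\min\{(2d+1)\varphi,\ \pi/2\}\big)},\qquad D(\kappa)=\Big\lceil\frac{\pi}{4\varphi}-\frac12\Big\rceil .$$

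The function $C_d$ is continuous and nondecreasing, and $C_d(\kappa)=1$ exactly when $d\ge D(\kappa)$.

### 3.1. An upper bound

The upper bound holds for any subspace, so it also covers the block Lanczos algorithm.

**Theorem 1.** *Let $A$ be SPD with $\kappa(A)\le\kappa$, let $\mathcal V$ be a subspace of dimension $k$, and let $\mathcal W=\mathcal V+A\mathcal V+\dots+A^d\mathcal V$. Then*

$$\theta_j(\mathcal W)-\lambda_1\le C_d(\kappa)\,\big(\widehat\theta_j(\mathcal V)-\lambda_1\big),\qquad j=1,\dots,k.$$

*Proof.* We may assume $k<n$. Fix $0<a<\lambda_1$ and put

$$N=2d+1,\qquad c=\max\Big\{\lambda_n,\ \frac{a}{\sin^2(\pi/(2N))}\Big\},\qquad C=C_d(c/a)=C_d(\lambda_n/a).$$

Since $\sin(N\arcsin s)$ is an odd polynomial of degree $N$ in $s$, the function

$$P(\lambda)=\sqrt{\frac{Ca}{\lambda}}\ \sin\Big(N\arcsin\sqrt{\lambda/c}\Big) \tag{4}$$

is a polynomial of degree $d$. It satisfies $P(a)=1$ and $P(\lambda)^2\le Ca/\lambda$ on $(0,c]$.

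With the notation of (3), let

$$Q(\lambda)=\frac{1-P(\lambda)}{\lambda-a},\qquad X=V-V_\perp Q(H)B .$$

Then $V^TX=I$. The polynomial $Q$ has degree less than $d$, and $V_\perp H^iB=((I-VV^T)A)^{i+1}V$. Hence the columns of $X$ lie in $\mathcal W$.

The matrix $Z=T-aI-B^T(H-aI)^{-1}B$ is positive definite, being a Schur complement of $A-aI$. From the identity $2Q-(\lambda-a)Q^2=(1-P^2)/(\lambda-a)$ and from (3), we obtain

$$\begin{aligned}X^T(A-aI)X&=Z+B^TP(H)^2(H-aI)^{-1}B,\\ \widehat T-aI&=Z+a\,B^TH^{-1}(H-aI)^{-1}B .\end{aligned}$$

The spectrum of $H$ lies in $(a,c]$ and $C\ge1$, so $X^T(A-aI)X\preceq C(\widehat T-aI)$. We apply Lemma 1 and let $a\to\lambda_1$. ■

### 3.2. Optimality of the bound

Our examples have eigenvalues at the extremal points of (4), in the manner of the worst-case examples for CG in [6]. We need two classical facts.

- Given $d+1$ real numbers and $d$ numbers that strictly interlace them, there is a Jacobi matrix $J$ with the former as eigenvalues whose leading submatrix $J'$ of order $d$ has the latter as eigenvalues [12].
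- For such a pair, $e_1^Tp(J)e_1=e_1^Tp(J')e_1$ for every polynomial $p$ of degree at most $2d-1$. This is the exactness of Gauss quadrature [5].

**Theorem 2.** *Let $\kappa>1$, $k\ge1$ and $0\le d<D(\kappa)$. Over the positive definite Jacobi matrices $A$ of order $k+d+1$ with $\kappa(A)\le\kappa$, and with $r_0=e_1$,*

$$\sup\ \frac{\theta_1^{(k+d)}-\lambda_1}{\widehat\theta_1^{(k)}-\lambda_1}=C_d(\kappa).$$

*Proof.* By Theorem 1 the supremum is at most $C_d(\kappa)$. Let $N=2d+1$. Since $d<D(\kappa)$, we can choose $c$ with $1/\sin^2(\pi/(2N))<c<\kappa$. Let $P$ be the polynomial (4) with $a=1$ and $C=C_d(c)$.

The numbers $c\sin^2(i\pi/(2N))$, $i=1,\dots,N$, increase and lie in $(1,c]$. Take those with odd $i$ as the eigenvalues of $J$ and those with even $i$ as the eigenvalues of $J'$. Then

$$P(J)^2=CJ^{-1},\qquad P(J')=0 .$$

Put

$$\mu_0=e_1^TJ^{-1}e_1,\qquad \mu_1=e_1^T(J-I)^{-1}e_1,\qquad \mu'=e_1^T(J'-I)^{-1}e_1,$$

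with $\mu'=0$ if $d=0$. Gauss exactness for $p=(1-P^2)/(\lambda-1)$ gives

$$\mu_1-\mu'=e_1^TP(J)^2(J-I)^{-1}e_1=C(\mu_1-\mu_0)>0. \tag{5}$$

Let $J_0$ be a Jacobi matrix of order $k$ with spectrum in $[1,c]$ and smallest eigenvalue $1$. Let $\zeta\ne0$ be the last component of a unit eigenvector for this eigenvalue. Define

$$A=\begin{pmatrix}J_0+\varepsilon^2\mu_0\,e_ke_k^T&\varepsilon\,e_ke_1^T\\ \varepsilon\,e_1e_k^T&J\end{pmatrix},\qquad \varepsilon>0 .$$

As $\varepsilon\to0$, the matrix $A$ is positive definite and $\kappa(A)\to c<\kappa$. By (3), $\widehat T_k=J_0$, so $\widehat\theta_1^{(k)}=1$.

At $\varepsilon=0$, the number $1$ is the smallest eigenvalue of both $A$ and $T_{k+d}$, and it is simple. The second-order expansion of a simple eigenvalue gives

$$\lambda_1=1-\varepsilon^2\zeta^2(\mu_1-\mu_0)+O(\varepsilon^3),\qquad \theta_1^{(k+d)}=1-\varepsilon^2\zeta^2(\mu'-\mu_0)+O(\varepsilon^3).$$

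By (5), the ratio in the statement tends to $C_d(c)$. We conclude by letting $c\to\kappa$. ■

**Corollary 1.** *Let $\kappa>1$ and $k\ge1$. The maximum of $L_k$ over SPD matrices of any order with $\kappa(A)\le\kappa$, and over all $r_0$ with $\nu\ge k$, is $D(\kappa)$.*

*Proof.* Theorem 1 with $\mathcal V=\mathcal K_k$ and $d=D(\kappa)$ gives $L_k\le D(\kappa)$. For $d=D(\kappa)-1$ we have $C_d(\kappa)>1$, and Theorem 2 gives a matrix with $\theta_1^{(k+d)}>\widehat\theta_1^{(k)}$. ■

Remarks:

1. The relations (2) can thus be completed to
$$\lambda_j\le\theta_j^{(k+D(\kappa))}\le\widehat\theta_j^{(k)}\le\theta_j^{(k)},$$
and no smaller shift works for all matrices with $\kappa(A)\le\kappa$. The shift does not depend on $k$, on the gaps, or on the accuracy already reached.

2. Theorem 2 limits what an approximation of $\tau_k$ can achieve. Suppose that an approximation $\tau$ is computed from $T_{k+d}$ alone, and that the smallest eigenvalue of $T_k-\tau e_ke_k^T$ is always an upper bound for $\lambda_1$, as in (2). This eigenvalue is then at least $\theta_1^{(k+d)}$, because $A$ could be $T_{k+d}$ itself (compare [1]). For $d<D(\kappa)$, its error can therefore exceed that of $\widehat\theta_1^{(k)}$ by any factor below $C_d(\kappa)$, and $C_d(\kappa)\ge\kappa/(2d+1)^2$.

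3. The polynomial in (4) and the count $D(\kappa)$ also occur in quantum amplitude amplification with initial success probability $1/\kappa$, see [3].

## 4. The persistence of a lead

We now ask which condition numbers allow $L_k>d$ at $m$ consecutive steps. We write

$$\sigma_d=1^2+\dots+d^2=\frac{d(d+1)(2d+1)}6 .$$

### 4.1. Matrices with a lasting lead

The next construction uses a rank-one splitting of a tridiagonal matrix, of the kind familiar from [4].

**Theorem 3.** *Let $d,m,k_0\ge1$, and put*

$$\psi=\frac{\pi}{m+2d},\qquad \beta=\frac{\sin((d+\frac12)\psi)}{\sin(\psi/2)}=1+2\sum_{i=1}^d\cos i\psi .$$

*For every $\kappa>\beta^2$ there is a positive definite Jacobi matrix $A$ with $\kappa(A)\le\kappa$ such that, for $r_0=e_1$, we have $L_k>d$ for $k=k_0,\dots,k_0+m-1$.*

*Proof.* The positive numbers $u=\sin((d+1)\psi)/\sin\psi$ and $t=\sin(d\psi)/\sin\psi$ satisfy $u+t=\beta$ and

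$$u\sin(s+d\psi)-t\sin(s+(d+1)\psi)=\sin s,\qquad s\in\mathbb R. \tag{6}$$

Let $W$ be upper bidiagonal of order $m+d$, with diagonal $(\sqrt{u\beta},u,\dots,u,\sqrt{u\beta})$ and all superdiagonal entries $t$. Let $F$ be lower bidiagonal of order $d$, with diagonal entries $t$ and subdiagonal entries $u$. We first show that

$$\|W\|=\beta,\qquad \|W^{-1}\|=\|F^{-1}\|=1. \tag{7}$$

Let $W_-$ and $F_-$ be obtained by changing the signs of the off-diagonal entries, which preserves the singular values. Let $R$ denote the matrix that reverses the order of the coordinates. The matrices $RW$, $W_-^{-1}R$ and $F_-^{-1}R$ are symmetric and entrywise nonnegative. If such a matrix has a positive eigenvector, its norm is the corresponding eigenvalue.

Put $\gamma=\sqrt{u/\beta}$. The vector $x=(\gamma,1,\dots,1)^T$ satisfies $Wx=\beta Rx$. The positive vector with

$$x_1=\gamma\sin((d+\tfrac12)\psi),\qquad x_i=\sin((i+d-\tfrac12)\psi),\quad 2\le i\le m+d,$$

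satisfies $W_-x=Rx$. Indeed, row $i<m+d$ is (6) with $s=(i-\frac12)\psi$, and the last row is the definition of $\beta$. Finally, the vector with $x_i=\sin i\psi$, $1\le i\le d$, satisfies $F_-x=Rx$, by (6) with $s=(i-1-d)\psi$. This proves (7).

Let $0<\varepsilon<1$, and let $U$ be upper bidiagonal of order $k_0+m+d$. Its first $k_0$ rows have diagonal entry $1-\varepsilon$ and superdiagonal entry $\varepsilon$, and its trailing block is $W$. Then $A=UU^T$ is a positive definite Jacobi matrix, and (7) shows that $\kappa(A)\to\beta^2$ as $\varepsilon\to0$.

Since $A^{-1}=U^{-T}U^{-1}$, we have $\widehat T_k=U_kU_k^T$, where $U_k$ is the leading submatrix of $U$ of order $k$. Also $e_1^T\widehat T_k^{-1}e_1=(1-\varepsilon)^{-2}$, so $\widehat\theta_1^{(k)}<1$.

Let $k_0\le k\le k_0+m-1$. We have $T_{k+d}=YY^T$, where $Y$ is the leading $(k+d)\times(k+d+1)$ block of $U$. Deleting from $Y$ its column number $k+1$, denoted by $z$, leaves $\mathrm{diag}(U_k,F)$. Therefore

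$$T_{k+d}=\begin{pmatrix}\widehat T_k&0\\0&FF^T\end{pmatrix}+zz^T\succeq\begin{pmatrix}\widehat\theta_1^{(k)}I&0\\0&I\end{pmatrix}.$$

Every eigenvector of $T_{k+d}$ has a nonzero last component. Hence $\theta_1^{(k+d)}>\widehat\theta_1^{(k)}$, and $L_k>d$. ■

For $m=1$ we have $\beta=1/\sin(\pi/(4d+2))$, which is optimal by Corollary 1. As $m\to\infty$, $\beta$ increases to $2d+1$. We shall prove that this limit is also optimal.

### 4.2. A lower bound for the condition number

Let $A$ be a positive definite Jacobi matrix, let $r_0=e_1$, and fix $0<a<\lambda_1$. We measure the progress of the two sets of approximations by

$$S_k=e_1^T(T_k-aI)^{-1}e_1,\qquad G_k=e_1^T(\widehat T_k-aI)^{-1}e_1,\qquad 1\le k\le n,$$

with $S_0=0$. We put $s_k=S_k-S_{k-1}$ for $k\ge1$ and $g_k=G_k-G_{k-1}$ for $k\ge2$.

**Lemma 2.** *All $s_k$ and $g_k$ are positive. Moreover:*

1. *If $L_k>d\ge1$, then $k+d<n$ and $S_{k+d}\le G_k$.*
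2. *For all real $h_1,\dots,h_n$ and $\hat h_2,\dots,\hat h_n$, with $\hat h_1=\hat h_{n+1}=0$,*

$$\sum_{k=1}^nh_k\big[\hat h_k(G_k-S_{k-1})+\hat h_{k+1}(G_k-S_k)\big]\le\Big(\frac{\lambda_n}{a}\,\sum_{k=1}^n h_k^2s_k\,\sum_{k=2}^n\hat h_k^2g_k\Big)^{1/2}. \tag{8}$$

*Proof.* Put $M=A-aI$. In part 1, the inequality $k+d<n$ follows from $L_k\le n-k$. Eliminating the last $d$ unknowns from $T_{k+d}-aI$ gives a Schur complement of the form $Z=T_k-aI-\tau e_ke_k^T$, and $S_{k+d}=e_1^TZ^{-1}e_1$. The elimination also gives $Z=X^TMX$, where $V_k^TX=I$ and the columns of $X$ lie in $\mathcal K_{k+d}$. If $\tau\ge\tau_k$, then (1) and Lemma 1 with $C=1$ would give $L_k\le d$. Hence $Z\succeq\widehat T_k-aI$, and $S_{k+d}\le G_k$.

For the other statements, let $y_k$ and $\hat y_k$ be the vectors $(T_k-aI)^{-1}e_1$ and $(\widehat T_k-aI)^{-1}e_1$, completed by zeros to length $n$, and let $y_0=0$. Put $p_k=y_k-y_{k-1}$ for $k\ge1$ and $q_k=\hat y_k-\hat y_{k-1}$ for $k\ge2$. These vectors are nonzero, because their $k$-th entries are corner entries of inverses of Jacobi matrices.

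The first $k$ entries of $My_k$ agree with those of $e_1$. Hence $y_i^TMy_k=S_{\min(i,k)}$ and

$$p_i^TMp_k=\delta_{ik}s_k. \tag{9}$$

The positive definite matrix $\widehat M=I-aA^{-1}$ has leading submatrices $I-a\widehat T_k^{-1}$. Thus, for $z_k=e_1+a\hat y_k$, the first $k$ entries of $\widehat Mz_k$ agree with those of $e_1$. Hence $z_i^T\widehat Mz_k=1+aG_{\min(i,k)}$ and

$$q_i^T\widehat Mq_k=\delta_{ik}\,g_k/a. \tag{10}$$

In particular, $s_k>0$ and $g_k>0$.

By (1), the first $k-1$ entries of $M\hat y_k$ agree with those of $e_1$. Therefore $y_i^TM\hat y_k$ equals $S_i$ for $i<k$, while it equals $G_k$ for $i\ge k$. Taking differences in $i$ and $k$, we find

$$p_k^TMq_k=G_k-S_{k-1},\qquad p_k^TMq_{k+1}=-(G_k-S_k),$$

and $p_i^TMq_k=0$ in all other cases. The left side of (8) is therefore $p^TMq$, where $p=\sum(-1)^kh_kp_k$ and $q=\sum(-1)^k\hat h_kq_k$. Now (8) follows from the Cauchy–Schwarz inequality, the relation $M\preceq\lambda_n\widehat M$, and (9)–(10). ■

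The next lemma supplies the test sequences for (8).

**Lemma 3.** *Let $m\ge2$ and $\omega=\pi/m$. Put $f_i=\sin^2i\omega$ for $0\le i\le m$, and $f_i=0$ for all other integers. Then, for all integers $\ell\ge0$ and $j$,*

$$\Phi_j^{(\ell)}:=\sum_{i=j-\ell}^{j}f_if_{i+\ell}+\sum_{i=j-\ell}^{j-1}f_if_{i+\ell+1}\ \ge\ \rho_\ell f_j^2,\qquad\text{where } \rho_\ell=2\ell+1-4\omega^2\sigma_\ell .$$

*Proof.* We may assume $\ell\ge1$, $f_j>0$ and $\rho_\ell>0$. Since $\rho_\ell=(2\ell+1)(1-\frac23\omega^2\ell(\ell+1))$, we then have $2\ell\omega<\sqrt6<\pi$.

We can write $\Phi_j^{(\ell)}=\sum f_{j-r}f_{j+r'}$, where the sum runs over the $2\ell+1$ pairs with $0\le r,r'\le\ell$ and $r+r'\in\{\ell,\ell+1\}$. This set of pairs is symmetric, so $\Phi_j^{(\ell)}=\Phi^{(\ell)}_{m-j}$ and we may assume $1\le j\le m/2$. We shall use the identity

$$\sin2x\,\sin2y=\sin^2(x+y)-\sin^2(x-y). \tag{11}$$

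Suppose first that $j\ge\ell$. All indices then lie in $[0,m]$, and with $\xi=\cot j\omega$,

$$\frac{\Phi_j^{(\ell)}}{f_j^2}=\sum\big(\cos r\omega\cos r'\omega+\xi\sin((r'-r)\omega)-\xi^2\sin r\omega\sin r'\omega\big)^2=c_0+c_2\xi^2+c_4\xi^4 .$$

The odd powers cancel by symmetry. We have $c_4\ge0$ and

$$c_0\ge\sum(1-\omega^2r^2-\omega^2r'^2)=\rho_\ell .$$

The difference $r'-r$ takes each integer value in $[-\ell,\ell]$ once. By (11), and because $f_i/i^2$ does not increase with $i$,

$$c_2=3\sum_{i=1}^\ell f_i-\frac{(\ell+1)f_\ell+\ell f_{\ell+1}}2\ \ge\ \frac{f_\ell}{\ell^2}\Big(3\sigma_\ell-\frac{(\ell+1)\ell^2+\ell(\ell+1)^2}2\Big)=0 .$$

This settles the first case.

Suppose now that $j<\ell$. Then

$$\Phi_j^{(\ell)}=\sum_{i=1}^j(f_i+f_{i-1})f_{i+\ell},$$

and the same formula holds with $\ell$ replaced by $j$. The ratio $f_{i+\ell}/f_{i+j}$ decreases for $1\le i\le j$, since the cotangent decreases on $(0,\pi)$. By (11) and the first case,

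$$\Phi_j^{(\ell)}\ge\frac{f_{j+\ell}}{f_{2j}}\,\Phi_j^{(j)}\ge\frac{\sin2\ell\omega}{\sin2j\omega}\,\rho_jf_j^2 .$$

It remains to check that $\rho_i/\sin2i\omega$ decreases for $1\le i\le\ell$. With $x=2i\omega$,

$$\frac{\rho_i}{\sin x}=\frac{2i+1}{x}\cdot\Big(1-\frac{\omega x/3}{1-x^2/6}\Big)\cdot\Big(1+\frac{\sin x-x+x^3/6}{x\,(1-x^2/6)}\Big)^{-1}.$$

All three factors are positive and decreasing. For the last one, note that $\sin x-x+x^3/6$ is nonnegative and convex for $x\ge0$ and vanishes at $0$, so its quotient by $x$ increases. ■

**Theorem 4.** *Let $A$ be SPD and $d,m\ge1$. If $L_k>d$ for $m$ consecutive values of $k$, then*

$$\sqrt{\kappa(A)}\ \ge\ 2d+1-\min\{4E,\ E+3\},\qquad\text{where } E=\frac{\pi^2\sigma_d}{m^2}.$$

*Proof.* For $m=1$ the right side is negative, so let $m\ge2$. By section 2, we may assume that $A$ is a Jacobi matrix and $r_0=e_1$. Let the $m$ steps begin at $k_0$. Lemma 2 gives $k_0+m+d\le n$ and

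$$S_{k+d}\le G_k,\qquad k_0\le k\le k_0+m-1. \tag{12}$$

For $0\le\ell\le d$, take $h_k=f_{k-k_0-\ell}$ and $\hat h_k=f_{k-k_0}$ in (8). Denote the left side of (8) by $\Lambda$, and put $\mathcal S=\sum h_k^2s_k>0$ and $\mathcal G=\sum\hat h_k^2g_k>0$. Only the indices $k_0+\ell+1\le k\le k_0+m-1$ contribute to $\Lambda$. Summing over these indices, define

$$\begin{aligned}\Lambda_S&=\sum_kh_k\big[\hat h_k(S_{k+\ell}-S_{k-1})+\hat h_{k+1}(S_{k+\ell}-S_k)\big],\\ \Lambda_G&=\sum_kh_k\big[\hat h_k(G_k-G_{k-\ell-1})+\hat h_{k+1}(G_k-G_{k-\ell})\big].\end{aligned}$$

We expand the differences into sums of the $s_j$ and $g_j$, and apply Lemma 3:

$$\Lambda_S=\sum_j\Phi^{(\ell)}_{j-k_0-\ell}\,s_j\ge\rho_\ell\,\mathcal S,\qquad \Lambda_G=\sum_j\Phi^{(\ell)}_{j-k_0}\,g_j\ge\rho_\ell\,\mathcal G .$$

The two bounds derived next are trivial if $\rho_\ell\le0$, so we assume $\rho_\ell>0$.

First take $\ell=d$. By (12), $G_k\ge S_{k+d}$, so $\Lambda\ge\Lambda_S$. Also $S_{k-1}\le G_{k-d-1}$ and $S_k\le G_{k-d}$, so $\Lambda\ge\Lambda_G$. Hence $\Lambda\ge\rho_d\sqrt{\mathcal S\mathcal G}$, and (8) gives

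$$\sqrt{\lambda_n/a}\ge\rho_d=2d+1-4E .$$

Next take $\ell=\lfloor(d-1)/2\rfloor$. By (12) and monotonicity,

$$S_{k+\ell}\le S_{k-\ell-1+d}\le G_{k-\ell-1}\le G_{k-\ell}.$$

Hence $\Lambda\ge\Lambda_S+\Lambda_G\ge2\rho_\ell\sqrt{\mathcal S\mathcal G}$. Since $2\ell+1\ge d-1$ and $8\sigma_\ell\le(d-1)d(d+1)/3\le\sigma_d$, inequality (8) gives

$$\sqrt{\lambda_n/a}\ge2\rho_\ell\ge2d-2-E .$$

Letting $a\to\lambda_1$ in both bounds proves the theorem. ■

For $\kappa>1$ and $d\ge1$, let $m(\kappa,d)$ be the supremum of the number of consecutive steps with $L_k>d$. The supremum is over SPD matrices of any order with $\kappa(A)\le\kappa$, and over all $r_0$.

**Corollary 2.** *Define $\delta$ by $2d+1=(1+\delta)\sqrt\kappa$.*

1. *If $\delta\le0$, then $m(\kappa,d)=\infty$. If $\delta>0$, then*
$$m(\kappa,d)\le\pi\sqrt{\frac{(1+\delta)^3\kappa}{6\delta}} .$$
2. *The largest integer $L$ for which $L_k\ge L$ can hold at arbitrarily many consecutive steps, with $\kappa(A)\le\kappa$, is $\lfloor(\sqrt\kappa+1)/2\rfloor$.*
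3. *If $\delta\to0$ and $\delta\sqrt\kappa\to\infty$, then $m(\kappa,d)\sim\pi\sqrt{\kappa/(24\delta)}$.*

*Proof.* If $\delta\le0$, then $\beta<2d+1\le\sqrt\kappa$ for every $m$, and Theorem 3 applies. If $\delta>0$, Theorem 4 gives $\delta\sqrt\kappa\le4\pi^2\sigma_d/m^2$, and $\sigma_d\le(2d+1)^3/24$. This proves part 1.

Part 2 follows by taking $d=L-1$. The case $L=1$ is covered by the inequality $L_k\ge1$ for $k<\nu$.

For part 3, put $\Delta=\delta\sqrt\kappa$ and $m_*=\pi\sqrt{\sigma_d/\Delta}$. Then $m_*\sim\pi\sqrt{\kappa/(24\delta)}$ and $d/m_*\to0$. Theorem 4 gives

$$m(\kappa,d)\le\pi\sqrt{\sigma_d/(\Delta-3)}\sim m_* .$$

Conversely, fix $0<\varepsilon<1$ and choose $m$ with $m+2d=\lfloor(1-\varepsilon)m_*\rfloor$. In Theorem 3 we then have $d\psi\to0$ and $\psi^2\sigma_d\ge\Delta/(1-\varepsilon)^2$. Since $\cos x\le1-x^2/2+x^4/24$, eventually

$$\beta\le2d+1-\psi^2\sigma_d\,(1-d^2\psi^2/12)<2d+1-\Delta=\sqrt\kappa .$$

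Hence $m(\kappa,d)\ge(1-\varepsilon-o(1))m_*$. ■

## 5. Conclusion

We have completed the interlacing relations of [2] by a reverse inequality with the best possible shift. For the small eigenvalues of an SPD matrix, passing from $T_k$ to $\widehat T_k$ gains at most $D(\kappa)\approx\frac\pi4\sqrt\kappa$ Lanczos steps, and this gain can occur at any prescribed step. The largest gain that can be sustained for arbitrarily many steps is $\lfloor(\sqrt\kappa+1)/2\rfloor$. For $\kappa=10^4$ the two numbers are $79$ and $50$.

The threshold condition number for a lead greater than $d$ at $m$ consecutive steps is determined exactly for $m=1$ and in the limit $m\to\infty$. For other $m$, Theorems 3 and 4 bound it from both sides, and its exact value remains open.

REFERENCES

1. C. Beattie, *Harmonic Ritz and Lehmann bounds*, Electronic Transactions on Numerical Analysis, 1998; 7:18–39.
2. R. Bouyouli, G. Meurant, L. Smoch and H. Sadok, *New results on the convergence of the conjugate gradient method*, Numerical Linear Algebra with Applications, 2009; 16:223–236.
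3. G. Brassard, P. Høyer, M. Mosca and A. Tapp, *Quantum amplitude amplification and estimation*, Contemporary Mathematics, 2002; 305:53–74.
4. J.J.M. Cuppen, *A divide and conquer method for the symmetric tridiagonal eigenproblem*, Numerische Mathematik, 1981; 36:177–195.
5. G.H. Golub and G. Meurant, *Matrices, moments and quadrature with applications*, Princeton University Press, 2010.
6. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numerische Mathematik, 1979; 33:181–194.
7. C. Lanczos, *An iteration method for the solution of the eigenvalue problem of linear differential and integral operators*, Journal of Research of the National Bureau of Standards, 1950; 45:255–282.
8. C.T. Lenard, *Rank-1 perturbations and the Lanczos method, inverse iteration, and Krylov subspaces*, Journal of the Australian Mathematical Society, Series B, 1995; 36:381–388.
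9. C.C. Paige, B.N. Parlett and H.A. van der Vorst, *Approximate solutions and eigenvalue bounds from Krylov subspaces*, Numerical Linear Algebra with Applications, 1995; 2:115–134.
10. Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM Journal on Numerical Analysis, 1980; 17:687–706.
11. E. Vecharynski, *A generalization of Saad's bound on harmonic Ritz vectors of Hermitian matrices*, arXiv:1512.01584, 2015.
12. B. Wendroff, *On orthogonal polynomials*, Proceedings of the American Mathematical Society, 1961; 12:554–555.
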